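# One greedy lemma for degree-bounded network design

Claude

*Autonomous unpublished manuscript*

## Abstract

Ravi, Marathe, Ravi, Rosenkrantz and Hunt showed how to approximate the cost and the maximum degree of a network at the same time. Suppose that an undirected graph with nonnegative node and edge costs contains a spanning tree, Steiner tree or generalized Steiner forest on $k$ sites with maximum degree at most $b$. Their algorithms find one of degree $O(b\log(2+k/b))$ whose cost is within $O(\log k)$ of the degree-bounded optimum. If only edges have costs, the cost ratio is $O(\log(2+k/b))$.

We derive all these bounds from one lemma, which concerns joining a quarter of a fixed set of nodes to partners in that set. The lemma uses shortest paths and two counting arguments on trees. The sharper ratio for edge costs also uses, as the original does, one call to an algorithm for the problem without degree bounds. No other outside result is needed.

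## 1 Introduction

### 1.1 Motivation

A cheap network may send many of its links through a few nodes, and a network of small degree may be expensive. The main result of the report *Many birds with one stone* [12] is that both measures can be controlled in polynomial time, at a logarithmic loss in each.

The report treats three cases. For spanning trees it solves a parity-constrained subgraph problem by matching. For generalized Steiner forests it modifies that construction with further dummy nodes. For node costs it gives a separate greedy algorithm with a longer analysis. Our purpose is to replace the three by one short argument. The guarantees themselves are not new, and we do not discuss the report's separate results under the triangle inequality.

### 1.2 Degree-bounded networks with node and edge costs

Let $G=(V,E)$ be an undirected graph with nonnegative rational costs on its nodes and edges. A *network* is an edge set $F$, and its components are those of $(V,F)$. Its cost $c(F)$ is the total cost of its edges and of the nodes incident to them, each counted once. It is *$b$-bounded* if its maximum degree is at most $b$.

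We describe connectivity requirements as Goemans and Williamson do [5]. A *proper requirement* declares each subset of $V$ *active* or *inactive*, so that $V$ is inactive and the inactive sets are closed under complement and disjoint union. We assume that activity can be tested in polynomial time. A network is *feasible* if all its components are inactive. A node $v$ is a *site* if $\{v\}$ is active.

For a generalized Steiner forest, a set is active when it separates one of the pairs to be connected. Taking all pairs of terminals gives Steiner trees, and taking all pairs of nodes gives spanning trees.

**Theorem 1.1** *Let $G$, a proper requirement with $k\ge2$ sites, and an integer $b\ge1$ be given. Suppose that a feasible $b$-bounded network exists, and let $OPT_b$ be the least cost of one. Put $L=\log(2+k/b)$. In polynomial time we can find a feasible forest of maximum degree $O(bL)$ whose cost is*

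*(a) $O(\log k)\cdot OPT_b$ in general;*

*(b) $O(L)\cdot OPT_b$ if all node costs are zero.*

Part (a) contains Theorem 1.4 of [12], together with the extensions to forests and proper requirements that are announced there without proof. Part (b) contains Theorems 1.2 and 1.3 of [12]. We write $L$ in place of $\log(k/b)$ only to keep the bounds meaningful when $b$ is close to $k$ or exceeds it.

### 1.3 An extension and an application

A tie-breaking rule lets the same algorithm handle a separate bound at each node. This recovers the main result of the journal version [13].

**Theorem 1.2** *Let $G$, a proper requirement with $k\ge2$ sites, and integers $b_v\ge1$ for $v\in V$ be given. Suppose that some feasible network has degree at most $b_v$ at every node $v$. In polynomial time we can find a feasible forest of degree $O(b_v\log(2+k/b_v))$ at every $v$, whose cost is $O(\log k)$ times the least cost of such a network.*

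We also recover Theorem 1.5 of [12].

**Corollary 1.3** *Suppose that a proper requirement with $k\ge 2$ sites has a feasible network, and let $\delta^*$ be the least maximum degree of one. In polynomial time we can find a feasible forest of maximum degree $O(\delta^*\log(2+k/\delta^*))$.*

Section 2 says what we borrow and what we change. Section 3 proves the lemma, and Section 4 deduces Theorem 1.1 from it. Section 5 treats the extension and the application.

## 2 Related work

### 2.1 Bounding both cost and degree

The closest earlier argument is the node-weighted one in Section 5 of [12]. From it we take the plan of buying cheap spiders while avoiding nodes whose degree has grown large. Working in phases goes back to Fürer and Raghavachari [4]. Representing a cluster by one of its nodes is also a familiar device; see, for example, Marathe et al. [11].

The simplification comes from three changes to the argument of [12].

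- **A phase works on a fixed set of nodes, each used as a foot at most once.** Its cost is therefore a plain sum. There is no potential function, no contraction of the optimum, and no splitting of spiders centered at contracted nodes. The same lemma serves trees and forests.
- **The edges of a phase are kept minimal.** The leaf count of a forest then replaces the auxiliary-graph argument of [12, Claim 5.6]. It also bounds the degrees in the late phases, so part (a) needs no special final phase.
- **We leave one marked node uncovered in each tree of the optimum.** A single cutting rule then replaces the spider decomposition theorem.

For edge costs alone, stronger guarantees are known through iterative rounding of linear programs. Singh and Lau [14] find a spanning tree of degree at most $b+1$ and cost at most $OPT_b$. Lau, Naor, Salavatipour and Singh [9] and Lau and Singh [10] obtain constant-factor guarantees for Steiner forests. These proofs analyze extreme points by uncrossing, and they do not cover node costs.

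### 2.2 Bounding one of the two

Klein and Ravi [7] gave the $O(\log k)$ approximation for node costs without degree bounds. Spiders, the choice of a spider by its cost per foot, and the idea of cutting off a lowest subtree with two marked nodes are theirs. Guha and Khuller [6] improved the constant. Bateni, Hajiaghayi and Liaghat [2] gave a primal-dual algorithm, and Koutsoutis, Lerner, Levin and Yu [8] recently gave a simple randomized rounding algorithm. For degree without costs, Dehghani et al. [3] analyze an online greedy algorithm.

For edge costs without degree bounds we quote the following result, which extends the Steiner forest algorithm of Agrawal, Klein and Ravi [1].

**Fact 2.1 (Goemans and Williamson [5])** *Given nonnegative edge costs, no node costs, and a proper requirement that has a feasible network, one can find in polynomial time a feasible network of at most twice the minimum cost.*

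We use this only in the last step of part (b), where [12] likewise uses [1]. Some such result is unavoidable, since for $b=|V|$ part (b) is itself a constant-factor approximation for the unconstrained problem. For spanning trees, a minimum spanning tree serves instead.

## 3 Approximating degree and cost: linking a set of nodes

### 3.1 Background

A network *links* a node set $W$ if it connects every node of $W$ to some other node of $W$. Parallel edges are allowed in this section.

**Lemma 3.1 (Linking lemma)** *Let $R$ be a set of $q\ge2$ nodes that is linked by some $d$-bounded network $H$. Given only $G$, $R$ and $d$, we can find in polynomial time a set $W\subseteq R$ with $|W|\ge q/4$ and a network $F$ linking $W$, such that $c(F)\le 8c(H)$ and $F$ has maximum degree at most $\min(4d+3,\,q)$.*

An inclusion-minimal network $F$ linking $W$ is a forest whose leaves all lie in $W$. Otherwise we could delete an edge of a cycle, or the edge at a leaf outside $W$. In a tree with $\ell\ge2$ leaves, the numbers $\max(\deg(v)-2,0)$ sum to $\ell-2$. Hence, for such an $F$ and $W\neq\emptyset$,

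$$\sum_v \max(\deg_F(v)-2,\,0)\le |W|-2. \tag{1}$$

A *spider* consists of a *center* $v$ and $r$ paths, called *legs*, from $v$ to $r$ distinct nodes, called *feet*, where $2\le r\le d+1$. Legs may overlap, and one leg may consist of $v$ alone. The *length* of a leg is the cost of its edges and of its nodes other than $v$. The *price* of the spider is $c(v)$ plus the lengths of its legs. The price is at least the cost of the spider's edge set, with equality if the legs meet only at $v$.

### 3.2 The algorithm Link

**Input:** A graph $G$ with costs, a set $R$ of $q$ nodes, and an integer $d$.

**Output:** The set $W$ and network $F$ of Lemma 3.1.

1. Set $W:=\emptyset$ and $F:=\emptyset$. Repeat Steps 2–4 while $|W|<q/4$.
2. Let $X:=\{v:\deg_F(v)\ge 2d+2\}$.
3. Among the spiders in $G-X$ with all feet in $R\setminus W$, choose one of least price per foot.
4. Add its feet to $W$ and its edges to $F$. Then delete edges from $F$ until it is a minimal network linking $W$.

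To carry out Step 3, try every center $v$ and every $r$, and take shortest legs from $v$ to the $r$ nearest nodes of $R\setminus W$ in $G-X$.

### 3.3 Performance guarantee

**Claim 3.2** *Step 3 always finds a spider, and its price per foot is at most $8c(H)/q$.*

**Proof:** We have $2d|X|\le|W|<q/4$, by (1) or because $F$ is still empty. So $d|X|<q/8$.

We may take $H$ to be a minimal network linking $R$. It then consists of at most $q/2$ trees, which together contain $R$. Delete its edges incident to $X$. There are at most $d|X|$ of them, so fewer than $q/2+q/8=5q/8$ trees result, counting single nodes. Root these trees arbitrarily, and mark the nodes of $R\setminus W$. More than $3q/4$ nodes are marked.

As long as possible, choose a lowest node $v$ whose subtree contains at least two marked nodes, and remove that subtree. The subtree of each child of $v$ contains at most one marked node. Hence the paths from $v$ to the marked nodes being removed meet only at $v$, and there are at most $d+1$ of them. They form a spider, which avoids $X$ because the nodes of $X$ were isolated.

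When the process stops, each tree retains at most one marked node. The spiders obtained therefore have more than $3q/4-5q/8=q/8$ feet in all. They are node-disjoint subgraphs of $H$, so their prices sum to at most $c(H)$. One of them has price per foot at most $8c(H)/q$, and it is a candidate in Step 3. □

**Proof of Lemma 3.1:** No node of $R$ is a foot twice, so there are at most $q$ feet altogether. Thus the algorithm runs in polynomial time, and $c(F)\le 8c(H)$ by Claim 3.2.

A node gains edges only when its degree is at most $2d+1$. It then gains at most two from each of at most $d+1$ legs, so its degree never exceeds $4d+3$. By (1), its degree is also at most $|W|\le q$. □

## 4 Approximating degree and cost: Proof of Theorem 1.1

### 4.1 Overview

Each phase applies the linking lemma to one node from each active component. We need one property of proper requirements.

**Observation 4.1** *A partition of an inactive set cannot have exactly one active part.*

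**Proof:** The complement of that part in $V$ would be a disjoint union of inactive sets, so the part itself would be inactive. □

### 4.2 The algorithm

**Input:** A graph $G$ with costs, a proper requirement, and a bound $b$.

**Output:** The forest of Theorem 1.1(a).

1. Set $N:=\emptyset$. Repeat Steps 2–4, called a *phase*, while $N$ has an active component.
2. Let $R$ consist of one node from each active component of $N$.
3. Form $G'$ from $G$ as follows. Give cost zero to every node incident to $N$. For each component of $N$, add a path of new zero-cost *virtual* edges through all its nodes.
4. Run Link on $G'$ and $R$ with $d=b+2$. Add the non-virtual edges of its output to $N$.
5. Output a spanning forest of $N$.

For a Steiner tree, keep only the tree that contains the terminals.

### 4.3 Performance guarantee

**Lemma 4.2** *A phase that starts with $q$ active components ends with at most $7q/8$. It raises $c(N)$ by at most $8\,OPT_b$ and each degree by at most $\min(4b+11,\,q)$.*

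**Proof:** Let $H$ be an optimal $b$-bounded network together with all virtual edges. It is $(b+2)$-bounded, and its cost in $G'$ is at most $OPT_b$.

Each component of $H$ is a union of components of the optimal network, so it is inactive. It is also a union of components of $N$, so by Observation 4.1 it cannot contain exactly one node of $R$. Thus $H$ links $R$. Lemma 3.1 now gives the bounds on degree and cost, since the nodes made free in $G'$ are already paid for in $c(N)$.

The ends of a virtual edge are already connected in $N$, so the new $N$ links the set $W$ returned by Link. The nodes of $R$ therefore lie in at most $q-|W|/2\le 7q/8$ components. Every new active component contains an old one, and hence a node of $R$. □

**Proof of Theorem 1.1(a):** Initially $q=k$. By Lemma 4.2 there are $O(\log k)$ phases, which gives the cost bound. There are $O(L)$ phases with $q>b$, and each adds at most $4b+11$ to a degree. The remaining phases together add at most

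$$b\left(1+\tfrac78+(\tfrac78)^2+\cdots\right)=8b.$$

The output has the same components as the final $N$, so it is feasible. □

### 4.4 The edge-weighted case

**Proof of Theorem 1.1(b):** Stop the phases as soon as at most $b$ active components remain. By Lemma 4.2, $N$ then has cost $O(L)\cdot OPT_b$ and degree $O(bL)$. By Fact 2.1, find a feasible network of cost at most $2\,OPT_b$. Its union with $N$ is feasible, so we can prune it to a minimal edge set $A$ such that $N\cup A$ is feasible. Output a spanning forest of $N\cup A$.

It remains to show that $A$ is $b$-bounded. Fix a node $v$. By minimality, deleting an edge $e\in A$ at $v$ splits a component of $N\cup A$ into two parts, at least one of which is active. By Observation 4.1 both are. So the part not containing $v$ contains an active component of $N$. Different bridges at $v$ cut off disjoint parts, and therefore $\deg_A(v)\le b$. □

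## 5 The extension and the application

### 5.1 Proof of Theorem 1.2

Put $d_v=b_v+2$ and make three changes to Link. Place $v$ in $X$ when $\deg_F(v)\ge2d_v+2$. Allow a spider centered at $v$ at most $d_v+1$ legs. Break ties in Step 3 in favor of fewer legs.

Inequality (1) now gives $\sum_{v\in X}d_v<q/8$, and the proof of Claim 3.2 holds with this sum in place of $d|X|$. The one new point is to show that the chosen spider has degree at most $2d_u+2$ at every node $u$. This is clear if it has two legs. If it has $r\ge3$ legs, it suffices to show that they meet only at the center.

Let $\rho$ be its price per foot. By the tie-breaking rule, dropping any leg strictly raises the price per foot, so every leg has length less than $\rho$. If two legs shared a node $w$ other than the center, their portions from $w$ onward would form a two-legged spider of price less than $2\rho$. This contradicts the choice in Step 3.

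Lemma 4.2 therefore holds with the bound $\min(4b_v+11,q)$ at node $v$. Summing over the phases as in part (a), with $b_v$ in place of $b$, proves the theorem. □

### 5.2 Proof of Corollary 1.3

Set all costs to zero and run the algorithm of Section 4.2 for $b=1,\dots,|V|-1$. Abandon a run if Link finds no spider. Every completed phase reduces the number of active components, so each run takes polynomial time, and every completed run gives a feasible forest. Return the one of least maximum degree. By Theorem 1.1, the run with $b=\delta^*$ is completed and meets the stated bound. □

## 6 Conclusions and open problems

The logarithmic cost and degree guarantees of [12] all follow from the linking lemma, with one unconstrained computation added for the sharper edge-cost ratio. The logarithm in the degree arises because each phase gives every node a fresh allowance. Our argument does not decide whether, with node costs, degree $O(b)$ can be achieved together with cost $O(\log k)\cdot OPT_b$.

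## References

[1] A. Agrawal, P. Klein and R. Ravi, "When trees collide: an approximation algorithm for the generalized Steiner problem on networks," *SIAM J. Computing* 24 (1995).

[2] M. Bateni, M. Hajiaghayi and V. Liaghat, "Improved approximation algorithms for (budgeted) node-weighted Steiner problems," arXiv:1304.7530 (2013).

[3] S. Dehghani, S. Ehsani, M. Hajiaghayi, V. Liaghat and H. Räcke, "Online degree-bounded Steiner network design," arXiv:1704.05430 (2017).

[4] M. Fürer and B. Raghavachari, "An NC approximation algorithm for the minimum degree spanning tree problem," *Proc. 28th Allerton Conference* (1990).

[5] M. X. Goemans and D. P. Williamson, "A general approximation technique for constrained forest problems," *SIAM J. Computing* 24 (1995).

[6] S. Guha and S. Khuller, "Improved methods for approximating node weighted Steiner trees and connected dominating sets," *Information and Computation* 150 (1999).

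[7] P. Klein and R. Ravi, "A nearly best-possible approximation algorithm for node-weighted Steiner trees," *J. Algorithms* 19 (1995).

[8] J. Koutsoutis, J. Lerner, R. Levin and J. Yu, "Stochastic gradient meets randomized rounding: new algorithms for node-weighted Steiner problems," arXiv:2608.06807 (2026).

[9] L. C. Lau, J. Naor, M. R. Salavatipour and M. Singh, "Survivable network design with degree or order constraints," *Proc. 39th ACM STOC* (2007).

[10] L. C. Lau and M. Singh, "Additive approximation for bounded degree survivable network design," *Proc. 40th ACM STOC* (2008).

[11] M. V. Marathe, R. Ravi, R. Sundaram, S. S. Ravi, D. J. Rosenkrantz and H. B. Hunt III, "Bicriteria network design problems," *J. Algorithms* 28 (1998).

[12] R. Ravi, M. V. Marathe, S. S. Ravi, D. J. Rosenkrantz and H. B. Hunt III, "Many birds with one stone: multi-objective approximation algorithms," Technical Report CS-92-58, Brown University (1992).

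[13] R. Ravi, M. V. Marathe, S. S. Ravi, D. J. Rosenkrantz and H. B. Hunt III, "Approximation algorithms for degree-constrained minimum-cost network-design problems," *Algorithmica* 31 (2001).

[14] M. Singh and L. C. Lau, "Approximating minimum bounded degree spanning trees to within one of optimal," *Proc. 39th ACM STOC* (2007).
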